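\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ki}{\mathcal{K}_\infty}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}

\title{Fading Decay Rates and Strict Lyapunov Functions for Periodic Systems:\\
A Hierarchy Between ISS and Integral ISS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which locally Lipschitz, time-periodic systems admit a non-strict
Lyapunov function satisfying $\dot V\le -p(t)\mu(|x|)+\Omega(|u|)$, for any given
bounded continuous rate $p\ge 0$ with divergent integral. No excitation condition
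is imposed. Let $p^*(h)$ be the supremum of the integrals of $p$ over intervals of
length $h$. We show that such a $V$ exists if and only if there is a periodic
Lyapunov function with $\dot W\le-\rho(W)+\tilde\Omega(|u|)$, where $\rho$ is
positive definite and $p^*(w/\rho(w))=o(w)$. We also give an equivalent estimate
on the time that trajectories spend outside balls. As a consequence, every
periodic system that admits the rate $p$ also admits the rate $q$ if and only if
$q^*=O(p^*)$. This gives a continuum of distinct properties between
input-to-state stability (ISS) and integral ISS. For $1\le a\le b<\infty$, the rate
$(1+t)^{a/b-1}$ characterizes the forward complete periodic systems that have finite
$L^a$ to $L^b$ gain after homeomorphic changes of coordinates. We illustrate the
results by finding all such rates for a double integrator under saturated linear
feedback.
\end{abstract}

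\section{Introduction}

Input-to-state stability (ISS) and integral input-to-state stability (iISS) are
the two standard descriptions of the robustness of a nonlinear system
\citep{S89,S98}. For time-invariant systems, each is equivalent to a dissipation
inequality $\dot W\le-\rho(W)+\Omega(|u|)$. The function $\rho$ tends to infinity
in the first case \citep{SW95} and is only positive definite in the second
\citep{ASW00a}. Design methods often yield instead a non-strict inequality
\begin{equation}\label{dis}
\dot V(t,x,u)\le -p(t)\mu(|x|)+\Omega(|u|),
\end{equation}
in which $\mu$ tends to infinity but the rate $p(t)\ge 0$ may vanish. \citet{MM05}
call such a $V$ a DIS($p$) Lyapunov function. Building on \citep{M03}, they proved
that if $p$ is persistently exciting, then a periodic system admits such a function
exactly when it is ISS, and they converted $V$ into a strict Lyapunov function by an
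explicit formula; see also \citep{MM09}. Thus all persistently exciting rates
certify one and the same property.

The definition makes equally good sense for a rate that fades, such as
$(1+t)^{-1/2}$, or for a train of pulses with growing gaps. Weakened excitation
conditions have been studied as sufficient conditions for stability of
time-varying systems. For instance, \citet{EBO19} obtain estimates for linear
systems that are non-uniform in time, and \citet{Z17} allows rates that change
sign. We ask for the exact content of (\ref{dis}). \emph{Given $p$, which periodic
systems admit a DIS($p$) Lyapunov function, what strict Lyapunov functions do they
have, and when do two rates single out the same systems?} We have not found these
questions in the literature.

They turn out to be related to a second line of work. Up to changes of coordinates,
ISS is the same as finite $L^2$ gain \citep{S98,GSW99}. A finite $L^a$ to $L^b$ gain
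with $a\ne b$ leads to an integral estimate with a nonlinear gain function.
\citet{ASW00b} showed that, for forward complete systems, the existence of such an
estimate with \emph{some} gain function is equivalent to iISS. \citet{KD16} recast
this as an equivalence between iISS and nonlinear $L^2$ gain, and pointed out that
the gain function cannot be assigned freely. These results do not say which
systems correspond to a given pair $(a,b)$. The known intermediate notion of strong
iISS \citep{CAI14} concerns inputs of small amplitude, and does not distinguish
these systems either; see Remark \ref{position}.

In this note we answer the three questions for every bounded continuous $p\ge0$
with divergent integral. The answers depend only on the order of growth of
\begin{equation}\label{pstar}
p^*(h)=\sup_{t\ge 0}\int_t^{t+h}p(s)\,ds .
\end{equation}
Section \ref{sec2} contains the definitions and some lemmas. In Section \ref{sec3}
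we show that dissipation which fades in time can be exchanged for dissipation
which fades with the size of the state, and conversely, and we find the exact
terms of the exchange. Neither conversion requires knowledge of the trajectories.
We also give an equivalent trajectory estimate. In Section \ref{sec4} we determine
all inclusions between the resulting classes of systems, and obtain a Lyapunov
characterization of coordinate-free $L^a$ to $L^b$ stability for
$1\le a\le b<\infty$. Section \ref{sec5} treats a saturated double integrator, and
Section \ref{sec6} concludes.

Several of our tools are borrowed. The double integral in Step 2 below is adapted
from \citep{M03,MM05}, the new feature being that its window depends on the state.
Step 4 uses available storage functions \citep{W72}, and starts with a boundedness
argument from \citep{ASW00b}. The smoothing follows \citep{LSW96}. Finally, the
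passage between time-dependent and state-dependent drift conditions has a
counterpart in the theory of subgeometric ergodicity of Markov processes
\citep{DFMS04,B20}. The rates there are monotone, whereas ours can be arbitrarily
irregular.

\section{Preliminaries}\label{sec2}

As usual, $\Ki$ is the set of continuous, strictly increasing, unbounded functions
on $[0,\infty)$ that vanish at $0$. We write $B_R$ for the closed ball of radius $R$
about the origin, and $y_+=\max\{y,0\}$. We use the following standard facts without
comment. A function on $(0,\infty)$ that has a positive infimum on each compact set
and tends to infinity at infinity has a minorant in $\Ki\cap C^1$. A finite
non-decreasing function that tends to $0$ at $0$ has a majorant in $\Ki$.

We consider systems
\begin{equation}\label{sys}
\dot x=f(t,x,u),\qquad x\in\R^n,\quad u\in\R^m ,
\end{equation}
where $f$ is locally Lipschitz in $(t,x,u)$ and has period $T>0$ in $t\in\R$. These
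assumptions are in force everywhere except in Remark \ref{almost}. We set
$\Gamma=T\Z$, except that we take $\Gamma=\R$ and $T=1$ when $f$ is time-invariant.
A function of $(t,x)$ is \emph{$\Gamma$-periodic} if it is unchanged by all time
shifts in $\Gamma$. There are $\ell\in\Ki$ and constants $L_R>0$ such that, for
$x,x'\in B_R$ and all $t,t',u$,
\begin{equation}\label{lip}
\begin{aligned}
|f(t,x,u)|&\le L_R+\ell(|u|),\\
|f(t,x,u)-f(t',x',u)|&\le \big(L_R+\ell(|u|)\big)\big(|t-t'|+|x-x'|\big).
\end{aligned}
\end{equation}
Indeed, let $K(R)>0$ be a non-decreasing bound for $|f|$ and for its Lipschitz
constant on $\R\times B_R\times B_R$, and take $L_R=K(R)+K(1)$ and
$\ell\ge K-K(1)$.

An \emph{arc} is a solution $x:[t_0,t_1]\to\R^n$ of (\ref{sys}) together with its
measurable, essentially bounded input $u$. We allow $t_1=t_0$, and we write
$x_0=x(t_0)$ and $x_1=x(t_1)$. The \emph{occupation times} of the arc are
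\[
\cT(s)=\operatorname{meas}\{t\in[t_0,t_1]:|x(t)|\ge s\},\qquad s>0 .
\]
The system is \emph{forward complete} if no solution with a locally essentially
bounded input escapes in finite forward time.

Following \citep{MM05}, we write $V\in{\rm UPPD}$ if
$V:[0,\infty)\times\R^n\to[0,\infty)$ is $C^1$ and there are $\alpha_i\in\Ki$ with
\begin{equation}\label{uppd}
\alpha_1(|x|)\le V(t,x)\le\alpha_2(|x|)
\end{equation}
and $|\nabla V(t,x)|\le\alpha_3(|x|)$, where the gradient is taken in $(t,x)$. The
gradient bound is automatic if $V$ is periodic in $t$. We set
$\dot V=\partial_tV+\partial_xV f$.

Let $\cR$ be the set of bounded continuous $p:[0,\infty)\to[0,\infty)$ with
$\int_0^\infty p=\infty$, and write $\bar p=\sup p$.

\begin{defn}
Let $p\in\cR$. A \emph{DIS($p$) Lyapunov function} is a $V\in{\rm UPPD}$ that
satisfies (\ref{dis}) for all $t\ge0$, $x$ and $u$, with some $\mu\in\Ki\cap C^1$
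and $\Omega\in\Ki$. A \emph{Lipschitz DIS($p$) function} is a function $V$ that is
Lipschitz on each set $[0,\infty)\times B_R$, satisfies (\ref{uppd}), and admits
$\mu,\Omega\in\Ki$ such that
\begin{equation}\label{disint}
V(t_1,x_1)+\int_{t_0}^{t_1}p(t)\mu(|x(t)|)\,dt\le
V(t_0,x_0)+\int_{t_0}^{t_1}\Omega(|u(t)|)\,dt
\end{equation}
along all arcs with $t_0\ge0$.
\end{defn}

The first notion is that of \citep{MM05} without the excitation condition. Neither
$V$ nor $p$ has to be periodic. The two restrictions in the definition of $\cR$ are
natural. Boundedness of $p$ is forced by (\ref{dis}) with $|x|=1$ and $u=0$. A
bounded integrable rate does not even certify attractivity, since
$(1+\int_t^\infty p)x^2$ satisfies (\ref{dis}) for $\dot x=0$.

\begin{defn}
A \emph{strict iISS Lyapunov function with rate $\rho$} is a $\Gamma$-periodic
$W\in{\rm UPPD}$ such that, for all $t,x,u$,
\begin{equation}\label{strict}
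\dot W(t,x,u)\le-\rho(W(t,x))+\Omega(|u|),
\end{equation}
where $\rho$ is continuous and positive definite and $\Omega\in\Ki$.
\end{defn}

\begin{defn}
Let $p\in\cR$. A function $\rho:(0,\infty)\to(0,\infty)$ is \emph{$p$-admissible}
if it has a positive infimum on each compact subset of $(0,\infty)$ and
\begin{equation}\label{adm}
\lim_{w\to\infty}\frac1w\,p^*\!\left(\frac{w}{\rho(w)}\right)=0 .
\end{equation}
\end{defn}

The quotient $w/\rho(w)$ is the time scale on which (\ref{strict}) removes an
amount $w$ of storage. Condition (\ref{adm}) says that $p$ has much less mass than
$w$ on every interval of that length. We need four lemmas.

\begin{lem}\label{lemp}
Let $p\in\cR$. Then:

\noindent (i) $p^*$ is non-decreasing, unbounded and positive on $(0,\infty)$, and
$p^*(ch)\le(1+c)p^*(h)$ for all $c,h\ge0$.

\noindent (ii) There is a concave $\Phi\in\Ki\cap C^1$ with $0<\Phi'\le\bar p$ and
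$\Phi\le p^*\le4\Phi$.
\end{lem}

\begin{proof}
For the inequality in (i), cover an interval of length $ch$ by $\lceil c\rceil$
intervals of length $h$. The rest of (i) is clear. By (i), for each $h>0$ the affine
function $s\mapsto(1+s/h)p^*(h)$ majorizes $p^*$. So does $s\mapsto\bar ps$. Hence
the least concave majorant $\hat p$ of $p^*$ is continuous and satisfies
$p^*\le\hat p\le2p^*$. Put
\[
\Phi(h)=\frac12\int_0^1\hat p(\theta h)\,d\theta=\frac1{2h}\int_0^h\hat p(s)\,ds .
\]
This function is concave, it is $C^1$ for $h>0$, and $\hat p/4\le\Phi\le\hat p/2$.
Since $\Phi(h)\le\bar ph$, its monotone derivative is at most $\bar p$ and extends
continuously to $0$. Since $\Phi$ is concave and unbounded, $\Phi'>0$.
\end{proof}

By part (i), positive multiples of $p$-admissible functions are $p$-admissible.

\begin{lem}\label{lemrho}
If $\rho$ is $p$-admissible, then there is a continuous, positive definite,
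$p$-admissible $\tilde\rho$ such that $\tilde\rho(w)\le\rho(v)$ whenever
$0<w/2\le v\le2w$.
\end{lem}

\begin{proof}
For $j\in\Z$, let $\tilde\rho(2^j)$ be the smaller of $2^j$ and the infimum of
$\rho$ on $[2^{j-2},2^{j+2}]$. Interpolate linearly and set $\tilde\rho(0)=0$. Only
(\ref{adm}) needs checking. For each $w>0$, either $w/\tilde\rho(w)\le2$, or there is
$v\in[w/8,8w]$ with $\rho(v)\le2\tilde\rho(w)$. In the second case
$w/\tilde\rho(w)\le16v/\rho(v)$, and Lemma \ref{lemp}(i) applies.
\end{proof}

\begin{lem}\label{smooth}
Let $Z:\R\times\R^n\to[0,\infty)$ be locally Lipschitz and $\Gamma$-periodic, and
let it satisfy bounds of the form (\ref{uppd}). Let $\rho$ be $p$-admissible and
$\Omega\in\Ki$. Assume that $\dot Z\le-\rho(Z)+\Omega(|u|)$ for all $u$, at every
point with $x\ne0$ where $Z$ is differentiable. Then $f$ admits a strict iISS
Lyapunov function with a $p$-admissible rate.
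\end{lem}

\begin{proof}
By Lemma \ref{lemrho} we may assume that $\rho$ is continuous. Let $\tilde\rho$ come
from a second application of that lemma. Let $\{\psi_i\}_{i\ge1}$ be a smooth,
locally finite partition of unity on $\R^n\setminus\{0\}$ with compact supports.
Let $Z_i$ be a mollification of $Z$ in $(t,x)$; it is $\Gamma$-periodic. By
Rademacher's theorem and (\ref{lip}), on $\R\times\operatorname{supp}\psi_i$ we have
\[
|Z_i-Z|\le\eta_i,\qquad
\dot Z_i\le-\rho(Z)+\Omega(|u|)+\eta_i\big(1+\ell(|u|)\big),
\]
where the constant $\eta_i$ tends to $0$ with the radius of the mollifier. On the same
set, $Z$ and $\rho(Z)$ have positive lower bounds. We can therefore choose the radius
so that, on this set and for all $u$, we have $\eta_i\le Z/2$ and
\[
\eta_i\big(1+\ell(|u|)+|\nabla\psi_i|\,|f|\big)\le
2^{-i}\min\{1,\rho(Z)/2\}\big(1+\ell(|u|)\big).
\]
Put $Y=\sum\psi_iZ_i$ for $x\neq0$, and $Y(t,0)=0$. Then $Z/2\le Y\le3Z/2$. Since
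$\sum\nabla\psi_i=0$, for $x\ne0$ we get
\[
\dot Y=\sum_i\psi_i\dot Z_i+\sum_i(Z_i-Z)\nabla\psi_i\cdot f
\le-\tfrac12\tilde\rho(Y)+\Omega(|u|)+\ell(|u|).
\]
The gradient of $Y$ is bounded on each set $\{2^{-j-1}\le Y\le2^{-j}\}$. Hence there
is $\zeta\in\Ki\cap C^1$, with $0<\zeta'\le1$ on $(0,\infty)$ and $\zeta'=1$ on
$[1,\infty)$, such that $\zeta'(Y)|\nabla Y|\to0$ as $x\to0$, uniformly in $t$. Then
$W=\zeta(Y)$ is $C^1$, with zero gradient at $x=0$. It satisfies (\ref{strict}) with
$\Omega+\ell$ in place of $\Omega$ and with the rate
$\frac12(\zeta'\tilde\rho)\circ\zeta^{-1}$. For large $w$ this rate equals
$\frac12\tilde\rho(w+1-\zeta(1))$, so it is $p$-admissible.
\end{proof}

\begin{lem}\label{fc}
If (\ref{sys}) is forward complete, then there are $\chi\in\Ki$ and $C\ge0$ such
that every arc satisfies
\[
|x_1|\le C+\chi(t_1-t_0)+\chi(|x_0|)+\chi\left(\int_{t_0}^{t_1}\chi(|u(t)|)\,dt\right).
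\]
\end{lem}

For locally Lipschitz time-invariant systems this is a theorem of \citet{AS99}; see
also \citep[estimate (38)]{ASW00b}. The periodic case follows by adjoining $t$ as a
state variable and shifting $t_0$ into $[0,T]$.

\section{Equivalent Characterizations of Dissipation at a Given Rate}\label{sec3}

Our main result identifies, for each rate, the corresponding strict Lyapunov
functions and the corresponding property of trajectories. Recall that our strict
Lyapunov functions have the period of $f$, and are time-invariant if $f$ is.

\begin{thm}\label{main}
Let $f$ be locally Lipschitz and periodic in $t$, and let $p\in\cR$. Then the
following conditions are equivalent:

\noindent $(C_1)$ There is a DIS($p$) Lyapunov function for $f$.

\noindent $(C_2)$ There is a Lipschitz DIS($p$) function for $f$.

\noindent $(C_3)$ There is a strict iISS Lyapunov function for $f$ whose rate is
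$p$-admissible.

\noindent $(C_4)$ The system is forward complete, and there are
$\mu,\alpha,\Omega\in\Ki$ such that all arcs satisfy
\begin{equation}\label{occ}
\mu(s)\,p^*(\cT(s))\le\alpha(|x_0|)+\int_{t_0}^{t_1}\Omega(|u(t)|)\,dt
\qquad\forall s>0 .
\end{equation}
\end{thm}

The comparison functions may differ from one condition to another. Integrating
(\ref{dis}) gives $(C_1)\Rightarrow(C_2)$. We show that
$(C_2)\Rightarrow(C_3)\Rightarrow(C_1)$ and $(C_3)\Leftrightarrow(C_4)$. Throughout,
$\Phi$ is the function from Lemma \ref{lemp}.

\medskip\noindent{\bf Step 1:} $(C_2)\Rightarrow(C_3)$. Let $V$ satisfy (\ref{uppd})
and (\ref{disint}). The idea is to select, among all time shifts of $V$, those that
have just passed through a stretch where $p$ is concentrated, and then to optimize the
length of the stretch. For $M>0$ and real $\sigma\le t$, set
\begin{equation}\label{ZM}
\begin{aligned}
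U_M(\sigma,t,x)&=\sup_{\gamma\in\Gamma,\ \sigma+\gamma\ge0}
\left\{V(t+\gamma,x)+M\int_{\sigma+\gamma}^{t+\gamma}p(s)\,ds\right\}
-\frac M2\Phi(t-\sigma),\\
Z_M(t,x)&=\inf_{\sigma\le t}U_M(\sigma,t,x).
\end{aligned}
\end{equation}
The function $Z_M$ is $\Gamma$-periodic.

\emph{Bounds.} For each $y\ge0$ there is $\gamma\in\Gamma$ with
$\sigma+\gamma\in[y,y+T]$. For this $\gamma$, the integral in (\ref{ZM}) is at least
$\int_y^{y+t-\sigma}p-\bar pT$. Since $p^*\ge\Phi$, it follows that
\begin{equation}\label{Ulow}
U_M(\sigma,t,x)\ge\alpha_1(|x|)+\frac M2\Phi(t-\sigma)-M\bar pT .
\end{equation}
Taking $\sigma=t$ for the upper bound, we get
\begin{equation}\label{Zbd}
\alpha_1(|x|)-M\bar pT\le Z_M(t,x)\le\alpha_2(|x|).
\end{equation}

\emph{Regularity.} Let $K_R$ be a Lipschitz constant for $V$ on
$[0,\infty)\times B_R$, and let $K=K_R+2M\bar p$. For fixed $\sigma$, the function
$U_M$ is $K$-Lipschitz in $x\in B_R$ and in $t\ge\sigma$. If $t<\sigma\le t'$, then
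every $\gamma$ allowed in $U_M(t,t,x)$ is allowed in $U_M(\sigma,t',x)$, so
$U_M(\sigma,t',x)\ge U_M(t,t,x)-K(t'-t)$. Together these facts show that $Z_M$ is
$K$-Lipschitz in each variable on $\R\times B_R$.

\emph{Decay.} Fix $(t,x,u)$. Let $x(\cdot)$ be the solution through $(t,x)$ with the
constant input $u$, and let $D$ denote the upper right Dini derivative along it at
time $t$. Suppose that $\mu(|x|)>M$. In the infimum defining $Z_M(t,x)$ we may
restrict to those $\sigma$ for which $U_M\le Z_M+M$. By (\ref{Ulow}), these satisfy
\[
t-\sigma\le H:=\Phi^{-1}\big(2Z_M(t,x)/M+c\big),\qquad c:=2+2\bar pT .
\]
For small $\delta>0$ we have $\mu(|x(\cdot)|)\ge M$ on $[t,t+\delta]$. Each shift of
this arc by $\gamma\in\Gamma$ is again an arc. Applying (\ref{disint}) to the shifts
that occur in (\ref{ZM}), and using the concavity of $\Phi$, we obtain
\[
U_M(\sigma,t+\delta,x(t+\delta))\le U_M(\sigma,t,x)+\delta\,\Omega(|u|)
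-\frac M2\,\delta\,\Phi'(H+\delta).
\]
Take the infimum over these $\sigma$, divide by $\delta$ and let $\delta\to0$. This gives
\begin{equation}\label{DZM}
\mu(|x|)>M\ \Rightarrow\
DZ_M\le-\frac M2\Phi'\Big(\Phi^{-1}\big(2Z_M/M+c\big)\Big)+\Omega(|u|).
\end{equation}

\emph{Superposition.} For $k\in\Z$ let $c_k=2\alpha_2(\mu^{-1}(4^k))$ and
$d_k=c_k+4^k\bar pT$. Both tend to $0$ as $k\to-\infty$ and to $\infty$ as
$k\to+\infty$. Define
\begin{equation}\label{Zdef}
Z=\sum_{k\in\Z}2^{-|k|}\big(Z_{4^k}-c_k\big)_+ .
\end{equation}
On $\R\times B_R$, only finitely many terms with $k>0$ are nonzero, and the functions
$Z_{4^k}$ with $k\le0$ have a common Lipschitz constant. Hence $Z$ is locally
Lipschitz, and by Fatou's lemma $DZ$ is at most the sum of the Dini derivatives of the
terms. By (\ref{Zbd}),
\[
\sum_k2^{-|k|}\big(\alpha_1(|x|)-d_k\big)_+\le Z(t,x)\le3\alpha_2(|x|),
\]
and both bounds are $\Ki$ functions of $|x|$.

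If $Z_{4^k}\ge c_k$, then $\mu(|x|)>4^k$ by (\ref{Zbd}). So (\ref{DZM}) gives
$D(Z_{4^k}-c_k)_+\le\Omega(|u|)$ at every point and for every $k$. If moreover
$Z>w_k:=3\alpha_2(\alpha_1^{-1}(d_k))$, then $\alpha_1(|x|)>d_k$, and so
$c_k<Z_{4^k}\le2^{|k|}Z+c_k$. In that case we can use the full strength of
(\ref{DZM}) for the $k$th term. Since $\Phi'$ is non-increasing, we get
\[
Z>w_k\ \Rightarrow\ DZ\le-\rho_k(Z)+3\Omega(|u|),\qquad
\rho_k(w):=\frac1{\lambda_k}\Phi'\big(\Phi^{-1}(\lambda_kw+e_k)\big),
\]
where $\lambda_k=2^{|k|-2k+1}$ and $e_k=2c_k4^{-k}+c$. Therefore
$DZ\le-\rho(Z)+3\Omega(|u|)$ for $x\ne0$, with
\[
\rho(w)=\sup\{\rho_k(w):k\in\Z,\ w_k<w\},\qquad w>0 .
\]
This supremum is finite, because $w_k\to\infty$ as $k\to+\infty$ and $\rho_k\le\bar p$
for $k\le0$. It has a positive infimum on compact sets, because $w_k\to0$ as
$k\to-\infty$.

To check (\ref{adm}), fix $k\ge1$, let $w>w_k$, and put
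$h=\Phi^{-1}(\lambda_kw+e_k)$. Concavity gives $\Phi(y)\le\Phi(h)+\Phi'(h)y$ for all
$y\ge0$. Hence
\[
\Phi\left(\frac w{\rho(w)}\right)\le\Phi(h)+\Phi'(h)\frac{w}{\rho_k(w)}
=2\lambda_kw+e_k .
\]
Since $\lambda_k=2^{1-k}$ can be made arbitrarily small and $p^*\le4\Phi$, the function
$\rho$ is $p$-admissible. At points of differentiability $DZ=\dot Z$, so Lemma
\ref{smooth} gives $(C_3)$.

\medskip\noindent{\bf Step 2:} $(C_3)\Rightarrow(C_1)$. Let $W$ satisfy (\ref{strict})
with $\rho$ $p$-admissible. Fix a $C^1$ function $\kappa:\R\to[0,1]$ that vanishes
outside $(1/2,4)$, equals $1$ on $[1,2]$, and has $|\kappa'|\le3$. For $j\ge0$, let
$v_j$ minimize $\rho$ on $[2^{j-1},2^{j+2}]$, and set
\[
\tau_j=\frac{2^j}{\rho(v_j)},\qquad
\beta_j=\frac{2^j}{18\,p^*(\tau_j)},\qquad
\xi_j(t)=\frac1{\tau_j}\int_t^{t+\tau_j}\!\!\int_t^sp(r)\,dr\,ds .
\]
Since $\tau_j\le2v_j/\rho(v_j)$, condition (\ref{adm}) gives $\beta_j\to\infty$. Also,
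\[
0\le\xi_j\le p^*(\tau_j),\qquad
\dot\xi_j(t)=\frac1{\tau_j}\int_t^{t+\tau_j}p(s)\,ds-p(t)
\le\frac{p^*(\tau_j)}{\tau_j}-p(t).
\]
We claim that the following is a DIS($p$) Lyapunov function:
\begin{equation}\label{Vdef}
V(t,x)=G(t,W(t,x)),\qquad G(t,w)=w+\sum_{j\ge0}\beta_j\,\xi_j(t)\,\kappa(2^{-j}w).
\end{equation}
Each $w$ lies in at most three of the intervals $(2^{j-1},2^{j+2})$. Hence $G$ is $C^1$
and $1/2\le\partial_wG\le3/2$. On the $j$th interval,
$\beta_jp^*(\tau_j)/\tau_j=\rho(v_j)/18\le\rho(w)/18$. With
$\beta(w)=\sum_j\beta_j\kappa(2^{-j}w)$, we therefore have
\[
\partial_tG\le\tfrac16\rho(w)-p(t)\beta(w),\qquad|\partial_tG|\le\bar p\,\beta(w).
\]
The function $\beta$ is continuous, vanishes near $0$, and tends to infinity. It follows
that $W\le V\le3W/2$, that $V\in{\rm UPPD}$, and that
\[
\dot V\le-\tfrac13\rho(W)-p(t)\beta(W)+\tfrac32\Omega(|u|)
\le-p(t)\left[\frac{\rho(W)}{3\bar p}+\beta(W)\right]+\tfrac32\Omega(|u|).
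\]
The bracket is a continuous positive definite function of $W$ that tends to infinity.
It is thus bounded below by $\mu(|x|)$ for some $\mu\in\Ki\cap C^1$, which proves
$(C_1)$.

\medskip\noindent{\bf Step 3:} $(C_3)\Rightarrow(C_4)$. Let $W$ satisfy (\ref{uppd}) and
(\ref{strict}). For a given arc, put $A=\alpha_2(|x_0|)+\int\Omega(|u|)\,dt$. Then
$W\le A$ along the arc, which gives forward completeness, and $\int\rho(W)\,dt\le A$.
The function
\[
e(s)=\sup_{w\ge\alpha_1(s)}\frac1w\,p^*\!\left(\frac w{\rho(w)}\right),\qquad s>0,
\]
is finite, positive and non-increasing, and it tends to $0$ as $s\to\infty$ by
(\ref{adm}). Suppose that $\cT(s)>0$. Then $\alpha_1(s)\le A$, and
$\cT(s)\le A/\rho(w)$ where $w$ minimizes $\rho$ on $[\alpha_1(s),A]$. By Lemma
\ref{lemp}(i),
\[
p^*(\cT(s))\le\left(1+\frac Aw\right)p^*\!\left(\frac w{\rho(w)}\right)\le2A\,e(s).
\]
Choose $\mu\in\Ki$ with $\mu\le\min\{\alpha_1,1/(2e)\}$. Then
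\begin{equation}\label{occplus}
\cT(s)>0\ \Rightarrow\ \mu(s)\max\{1,p^*(\cT(s))\}\le A ,
\end{equation}
and (\ref{occ}) follows.

\medskip\noindent{\bf Step 4:} $(C_4)\Rightarrow(C_3)$. Let $q=\Phi'$. Then $q\in\cR$ is
non-increasing and $q^*=\Phi$, so $q$-admissibility is the same as $p$-admissibility. By
Step 1, it suffices to construct a Lipschitz DIS($q$) function. We enlarge the functions
in (\ref{occ}) so that $\alpha(s)\ge s$ and $\Omega\ge\ell+\chi$, with $\chi$ from Lemma
\ref{fc}. For each arc we write $E=\int\Omega(|u|)\,dt$ and $A=\alpha(|x_0|)+E$.

\emph{A bound on the state.} For $y>0$ let $N(y)$ be the supremum of $|x_1|$ over all
arcs with $A\le y$. Such arcs have $|x_0|\le y$. If $|x_1|>y$, let $t'$ be the last time
at which $|x|=y$. By (\ref{occ}), $p^*(t_1-t')\le y/\mu(y)$, so $t_1-t'$ is bounded in
terms of $y$. Lemma \ref{fc}, applied on $[t',t_1]$, shows that $N(y)<\infty$.

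Next fix $s>0$, and suppose that an arc has $A\le y\le s/2$ and $|x_1|\ge2s$. On some
subinterval, of length $h$ say, $|x|$ passes from $s$ to $2s$ without leaving $[s,2s]$.
By (\ref{lip}), $s\le L_{2s}h+y$, so $h\ge s/(2L_{2s})$. Then (\ref{occ}) gives
$y\ge\mu(s)p^*(s/(2L_{2s}))>0$. Hence $N(y)\to0$ as $y\to0$. Consequently there is
$\alpha_0\in\Ki\cap C^1$ such that
\begin{equation}\label{state}
\alpha_0(|x(t)|)\le A\quad\text{along every arc.}
\end{equation}

\emph{Storage functions.} For $k\in\Z$ let $s_k=\mu^{-1}(4^k)$ and
$g_k=(\alpha_0-\alpha_0(s_k))_+$. Let $\theta_k$ equal $0$ on $[0,s_k]$, equal $1$ on
$[s_{k+1},\infty)$, and be affine in between. For $t_0\ge0$, let $V_k(t_0,x_0)$ be the
supremum, over all arcs starting at $(t_0,x_0)$, of
\[
J_k=g_k(|x_1|)+4^k\int_{t_0}^{t_1}q(t)\theta_k(|x(t)|)\,dt-3E .
\]
As $q$ is non-increasing, $\int_Sq\le\Phi(\operatorname{meas}S)$ for every measurable
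$S\subset[0,\infty)$ of finite measure. So the middle term of $J_k$ is at most
$\mu(s_k)p^*(\cT(s_k))\le A$. With (\ref{state}), this gives $J_k\le2\alpha(|x_0|)-E$.
Using the trivial arc for the lower bound, we get
\[
0\le g_k(|x_0|)\le V_k(t_0,x_0)\le2\alpha(|x_0|).
\]
Concatenation of arcs gives
\begin{equation}\label{dp}
V_k(t_1,x_1)+4^k\int_{t_0}^{t_1}q(t)\theta_k(|x(t)|)\,dt\le V_k(t_0,x_0)+3E .
\end{equation}

\emph{Regularity.} Only arcs with $E\le2\alpha(|x_0|)$ matter in the supremum, and for
these $A\le3\alpha(|x_0|)$. If $|x_0|\le\delta_k:=\alpha^{-1}(\alpha_0(s_k)/3)$, they
stay in $B_{s_k}$ by (\ref{state}). Hence $V_k=0$ on $[0,\infty)\times B_{\delta_k}$. It
follows that $J_k$ does not decrease if an arc is stopped when it first meets
$B_{\delta_k}$. For $x_0\in B_R$ we may therefore restrict the supremum to arcs with
$E\le2\alpha(R)$ and $\cT(\delta_k)=t_1-t_0$. By (\ref{occ}), their durations are bounded
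by a constant $H$ that depends only on $k$ and $R$.

Take such an arc and another point $(t_0',x_0')\in[0,\infty)\times B_R$. Let $x'$ be the
arc of the same duration that starts at $(t_0',x_0')$ with the input
$u(\cdot+t_0-t_0')$. Both arcs stay in $B_{R'}$, where $R'=\alpha_0^{-1}(3\alpha(R))$. By
(\ref{lip}), the bound $\int\ell(|u|)\,dt\le E$, and Gronwall's inequality,
\[
|x(t_0+r)-x'(t_0'+r)|\le e^{L_{R'}H+2\alpha(R)}\big(|t_0-t_0'|+|x_0-x_0'|\big)
\qquad\text{for }0\le r\le t_1-t_0 .
\]
Monotonicity of $q$ gives $\int_0^\infty|q(t_0+r)-q(t_0'+r)|\,dr\le q(0)|t_0-t_0'|$. Thus
the two values of $J_k$ differ by at most $C_{k,R}(|t_0-t_0'|+|x_0-x_0'|)$ for a constant
$C_{k,R}$. Taking suprema and exchanging the two points, we see that $V_k$ is Lipschitz
on $[0,\infty)\times B_R$.

\emph{Superposition.} Let $\varepsilon_k=2^{-k}$ for $k\ge0$. For $k<0$, choose
$\varepsilon_k\in(0,2^k]$ so that $\varepsilon_kV_k$ is $2^k$-Lipschitz on
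$[0,\infty)\times B_{|k|}$. Put $V=\sum_k\varepsilon_kV_k$. Since $\delta_k\to\infty$ as
$k\to+\infty$, the function $V$ is Lipschitz on each $[0,\infty)\times B_R$. It satisfies
(\ref{uppd}) with $\alpha_1=\sum\varepsilon_kg_k$ and $\alpha_2=6\alpha$. The function
$\sum\varepsilon_k4^k\theta_k$ is non-decreasing, positive on $(0,\infty)$ and unbounded,
so it has a minorant in $\Ki$. Summing (\ref{dp}) now shows that $V$ is a Lipschitz
DIS($q$) function. The proof of Theorem \ref{main} is complete. \qed

\begin{rem}
Suppose that $p^*(h)\ge ch$ for some $c>0$ and all $h$, as happens when $p$ is
persistently exciting. Then (\ref{adm}) says that $\rho(w)\to\infty$, and
$(C_1)\Leftrightarrow(C_3)$ contains the equivalence between non-strict and strict
dissipative Lyapunov functions in \citep{MM05}. For every $p\in\cR$, the passage from $V$
to $W$ consists of (\ref{ZM}), (\ref{Zdef}) and a smoothing, and the passage back is the
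single formula (\ref{Vdef}). Value functions occur only in Step 4.
\end{rem}

\begin{rem}\label{almost}
Periodicity cannot be weakened to almost periodicity. For $k\ge1$ let
$n_k=4(8^k-1)/7$, so that $n_N\equiv n_k \pmod{8^k}$ for $N\ge k$. Put
\[
S=\bigcup_{k\ge1}\big\{(n_k+8^kj+s,\,s):\ j\in\Z,\ k-1\le s\le k\big\},\qquad
g(t,x)=\min\{1,\operatorname{dist}((t,x),S)\}.
\]
The scalar system $\dot x=-g(t,x)x+u$ is periodic in $t$ on each bounded set of states. It
has the DIS($p$) Lyapunov function $\sqrt{1+x^2}-1$ with $p(t)=\inf_xg(t,x)$. We have
$p=1$ outside the intervals $n_k+8^kj+(k-2,k+1)$. Those with $k>K$ miss $[0,8^K]$, and the
others cover at most the fraction $3/7$ of it. So $p\in\cR$ and
$p^*(8^K)\ge\frac47\,8^K$. On the other hand, $x(t)=t-n_N$ is an arc on $[n_N,n_N+N]$ with
$u\equiv1$. For $N=2\cdot8^K$, estimate (\ref{occ}) would give
$\mu(8^K)\le\frac72\Omega(1)$ for all $K$, which is impossible. Thus $(C_1)$ holds and
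$(C_4)$ fails.
\end{rem}

\section{Comparison of Decay Rates}\label{sec4}

Let $\cD(p)$ be the class of all locally Lipschitz periodic systems, of any dimensions
and period, that admit a DIS($p$) Lyapunov function. We now show that the order of growth
of $p^*$ is a complete invariant of this class.

\begin{thm}\label{order}
Let $p,q\in\cR$. Then
\[
\cD(p)\subseteq\cD(q)\quad\Longleftrightarrow\quad
\limsup_{h\to\infty}\frac{q^*(h)}{p^*(h)}<\infty .
\]
If the upper limit is infinite, then $\cD(p)\setminus\cD(q)$ contains a scalar
time-invariant system of the form $\dot x=-g(x)+u$.
\end{thm}

\begin{proof}
If the upper limit is finite, then $q^*\le C(1+p^*)$ for some $C$. Every $p$-admissible
function is then $q$-admissible, and Theorem \ref{main} gives the inclusion.

Suppose that it is infinite, and let $\Phi$ be associated with $p$ by Lemma \ref{lemp}.
Choose $1\le h_1<h_2<\cdots$, tending to infinity, with $q^*(h_k)\ge k\Phi(h_k)+1$. Then
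$\Phi(h_k)/h_k\le\bar q/k$, so $\Phi(h)/h\to0$ as $h\to\infty$ by concavity. Define
\[
\Psi(h)=\sum_{k\ge1}\min\{\Phi(h),\,2^{-k}h/h_k\}.
\]
This is a concave $\Ki$ function with $\Psi(h)\le h$. Each term equals $\Phi(h)$ for large
$h$, so $\Psi/\Phi\to\infty$. Also,
\begin{equation}\label{wk}
y_k:=\Psi(h_k)\le k\Phi(h_k)+1\le q^*(h_k).
\end{equation}
Let $g$ be the odd function that equals $x/\Psi^{-1}(x)$ for $x\ge1$ and is linear on
$[-1,1]$. Since $\Psi^{-1}$ is convex, $g$ is locally Lipschitz and is non-increasing on
$[1,\infty)$. Moreover $|g|\le1$.

For $\dot x=-g(x)+u$ and $W=\sqrt{1+x^2}-1$, we have $\dot W\le-\rho(W)+|u|$, where the
continuous positive definite function $\rho$ is defined by
$\rho(W)=xg(x)/\sqrt{1+x^2}$. If $W\ge1$, then $1\le|x|\le2W$. Hence for $w\ge1$ we have
$\rho(w)\ge g(2w)/2$, that is, $w/\rho(w)\le\Psi^{-1}(2w)$. As $p^*=o(\Psi)$, the rate
$\rho$ is $p$-admissible. So the system is in $\cD(p)$.

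Now take $k$ so large that $y_k\ge1$. Starting from $x_0=0$, the input $u=2$ brings the
state to $2y_k$ in time at most $2y_k$. With $u=0$ afterwards, the state stays at or above
$y_k$ for a time at least $y_k/g(y_k)=h_k$. If the system were in $\cD(q)$, then
(\ref{occ}) for $q$ and (\ref{wk}) would give
\[
\mu(y_k)\,y_k\le\mu(y_k)\,q^*(h_k)\le2y_k\,\Omega(2).
\]
This is impossible, because $y_k\to\infty$.
\end{proof}

For example, the rate $(1+t)^{-1/2}$ and a train of identical compactly supported pulses
at the times $k^2$ define the same class, since $p^*(h)$ has order $\sqrt h$ for both. The
power rates
\[
p_r(t)=(1+t)^{1/r-1},\qquad 1\le r<\infty,
\]
have an input-output meaning. As in \citep{KD16}, a \emph{change of coordinates} is a
homeomorphism of the state space or of the input space that fixes the origin.

\begin{cor}\label{mixed}
Let $f$ be locally Lipschitz and periodic in $t$, let $1\le a\le b<\infty$, and let
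$r=b/a$. Then the following conditions are equivalent:

\noindent (i) $f\in\cD(p_r)$.

\noindent (ii) There is a strict iISS Lyapunov function for $f$ whose rate satisfies
$w^{r-1}\rho(w)\to\infty$ as $w\to\infty$.

\noindent (iii) The system is forward complete, and there are changes of coordinates $X$
and $U$ and a function $\alpha\in\Ki$ such that all arcs satisfy
\[
\|X(x)\|_{L^b[t_0,t_1]}\le\alpha(|x_0|)+\|U(u)\|_{L^a[t_0,t_1]} .
\]
Moreover, the classes $\cD(p_r)$ increase strictly with $r$.
\end{cor}

\begin{proof}
We have $p_r^*(h)=r((1+h)^{1/r}-1)$, so $h^{1/r}-1\le p_r^*(h)\le rh^{1/r}$. Theorem
\ref{main} then gives (i)$\Leftrightarrow$(ii), and Theorem \ref{order} gives the last
assertion.

Assume (ii). By (\ref{occplus}), $\mu(s)\cT(s)^{1/r}\le2A$ for all $s>0$, where
$A=\alpha_2(|x_0|)+\int\Omega(|u|)\,dt$. Since $r\ge1$, the function
$\nu(s)=\int_0^{\mu(s)}(y/2)^r(1+y)^{-2}dy$ is of class $\Ki$. By Fubini's theorem,
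\[
\int_{t_0}^{t_1}\nu(|x(t)|)\,dt
=\int_0^\infty\cT(\mu^{-1}(y))\frac{(y/2)^r}{(1+y)^2}\,dy\le A^r .
\]
Taking $b$th roots gives (iii), with $X(x)=\nu(|x|)^{1/b}x/|x|$,
$U(u)=\Omega(|u|)^{1/a}u/|u|$ and $\alpha=\alpha_2^{1/a}$.

Assume (iii). There are $\mu,\Omega\in\Ki$ with $\mu(|x|)\le|X(x)|^a$ and
$|U(u)|^a\le\Omega(|u|)$. Chebyshev's inequality gives
\[
\mu(s)\cT(s)^{1/r}\le\|X(x)\|_{L^b}^a\le
2^{a}\left(\alpha(|x_0|)^a+\int_{t_0}^{t_1}\Omega(|u(t)|)\,dt\right).
\]
So $(C_4)$ holds for $p_r$, and (i) follows.
\end{proof}

\begin{rem}\label{position}
The smallest of our classes is $\cD(1)$, which consists of the periodic ISS systems by
\citep{MM05}. All members of every $\cD(p)$ are iISS, by (\ref{strict}) and the comparison
argument of \citep{ASW00a}. Conversely, by \citep{ASW00a} a time-invariant iISS system
satisfies (\ref{strict}) with some positive definite $\rho$. Let $p$ be a train of
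identical pulses of unit area whose $k$th gap is longer than
$h_k=\max_{1\le w\le2^k}w/\rho(w)$. Then $p^*(h_k)\le k$, so $\rho$ is $p$-admissible. Thus
the classes $\cD(p)$ exhaust the time-invariant iISS systems. No single class contains all
of these systems, as one sees by applying Theorem \ref{order} to the rates
$\Phi'/(1+\Phi)$ and $p$.

Recall that strong iISS means iISS together with ISS for inputs of sufficiently small
amplitude \citep{CAI14}. The separating systems in Theorem \ref{order} are not strongly
iISS, since $g(x)\to0$ as $x\to\infty$. They become so if $u$ is replaced by
$(|u|-1)_+$, and the same proof applies with the input $u=3$. Hence the classes remain
distinct among strongly iISS systems.
\end{rem}

\section{Illustration}\label{sec5}

We apply our results to a double integrator under smoothly saturated linear feedback, with
a disturbance force $u$:
\begin{equation}\label{di}
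\ddot y=-\tanh(y+\dot y)+u .
\end{equation}
See \citep{C01} for the gains, in fixed coordinates, of the related loop in which the
disturbance enters inside the saturation. We claim that for $p\in\cR$,
\begin{equation}\label{claim}
\text{(\ref{di}) admits a DIS($p$) Lyapunov function}\quad\Longleftrightarrow\quad
p^*(h)=o(\sqrt h)\ \text{ as }h\to\infty .
\end{equation}

Take the state $x=(z,v)=(y+\dot y,\dot y)$, and write $\sigma_1=\tanh z$ and
$\sigma_2=\tanh v$. Then $\dot z=v-\sigma_1+u$ and $\dot v=-\sigma_1+u$. The standard
energy $H=\ln\cosh z+v^2/2$ satisfies
\[
\sigma_1^2+v^2\le2H\le|x|^2,\qquad\dot H=-\sigma_1^2+(\sigma_1+v)u .
\]
Let $Q=H-\sigma_1\sigma_2/3$. Since $|\sigma_1\sigma_2|\le H$, we have
$2H/3\le Q\le4H/3$. For $u=0$, the inequality $\sigma_2v\ge\sigma_2^2$ gives
\[
\frac d{dt}(\sigma_1\sigma_2)
=(1-\sigma_1^2)\sigma_2(v-\sigma_1)-(1-\sigma_2^2)\sigma_1^2
\ge\sigma_2^2-\sigma_1^2-|\sigma_1\sigma_2|
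\ge\tfrac12\sigma_2^2-\tfrac32\sigma_1^2 .
\]
The coefficient of $u$ in $\dot Q$ has modulus at most
$\frac43(|\sigma_1|+|v|)\le4\sqrt Q$. Therefore $W=\sqrt{1+Q}-1$ satisfies
\[
\dot W\le-\frac{\sigma_1^2+\sigma_2^2}{12(1+W)}+2|u| .
\]
The numerator has a positive lower bound outside each neighborhood of the origin. So $W$ is
a strict iISS Lyapunov function with a rate satisfying $\rho(w)\ge c/w$ for $w\ge1$, for
some $c>0$. If $p^*(h)=o(\sqrt h)$, this rate is $p$-admissible, and (\ref{Vdef}) is an
explicit DIS($p$) Lyapunov function.

For the converse, start at the origin and apply $u=2$ for a time $\theta$. Then
$v\ge\theta$, so $H\ge\theta^2/2$. With $u=0$ afterwards we have $\dot H\ge-1$. Hence
$H\ge\theta^2/4$, and so $|x|\ge\theta/2$, for a further time $\theta^2/4$. Estimate
(\ref{occ}) gives
\[
\mu(\theta/2)\,p^*(\theta^2/4)\le\theta\,\Omega(2)\qquad\forall\theta>0 .
\]
This forces $p^*(h)=o(\sqrt h)$ and proves (\ref{claim}).

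In particular, (\ref{di}) admits the rate $(1+t)^{-\delta}$, $0\le\delta\le1$, if and only
if $\delta>1/2$. It admits a train of identical pulses at the times $k^3$, but not at the
times $k^2$. By Corollary \ref{mixed}, for $1\le a\le b<\infty$ it has finite $L^a$ to
$L^b$ gain in suitable coordinates if and only if $b>2a$.

\section{Conclusion}\label{sec6}

For locally Lipschitz periodic systems, we found the exact property certified by a
non-strict dissipative Lyapunov function with any given rate $p\in\cR$, in terms of both
strict Lyapunov functions and occupation times. These properties are ordered by the growth
of $p^*$. They lie between ISS and iISS, and include the coordinate-free forms of finite
$L^a$ to $L^b$ gain for $1\le a\le b<\infty$. Remark \ref{almost} shows that almost
periodic systems require a different description, which we leave open.

\end{document}
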